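# Lower Bounds for Initialization, Restarts and Sample Averaging in Derivative-Free Least Squares with Multiplicative Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free least-squares solvers such as DFO-LS are commonly tested with each residual multiplied by an independent factor $1+\sigma\xi$, where $\xi\sim N(0,1)$. We determine how the condition number $\kappa$ affects the evaluation cost under this noise. For $n\times n$ linear systems, $n+1$ exact evaluations suffice. We show that the best randomized solver needs
$$(1+o(1))\,\frac{n\log\kappa+\frac12\log(1/\tau)}{\log(1/\sigma)}$$
noisy evaluations in the worst case to reduce the objective by a factor $\tau\le 1/4$, in the limit $n\to\infty$, $\sigma\to0$, $\log\kappa/\log(n/\sigma)\to\infty$. This cost is attained by restarts that reshape the interpolation set. The method also applies locally to nonlinear problems with small residual, up to an error proportional to $\sigma^2$ times the optimal value. On that class, with at least $2n$ residuals, it is optimal up to a constant factor once $n$, $\kappa$ and $1/\sigma$ exceed an absolute constant. If only $R$ rounds of evaluations are allowed and all parameters except $\kappa$ are fixed, the optimal cost for linear systems is $\kappa^{1/R+o(1)}$, whereas sample averaging at a bounded number of points per round costs $\Theta(\kappa^{2/R})$. The lower bounds rest on a supermartingale built from a fractional power of the posterior Fisher information.

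## 1 Introduction

Model-based derivative-free optimization (DFO) methods for least-squares problems fit a linear model to each residual and then take Gauss-Newton steps. With exact evaluations, the first model in $n$ variables costs $n+1$ evaluations, or one simplex gradient. If the residuals are linear, this model solves the problem, however ill-conditioned it is.

Cartis, Fiala, Marteau and Roberts [3] designed their solver DFO-LS for two settings in which this account is inadequate.

*Expensive evaluations.* DFO-LS can start to iterate before its first interpolation set is complete. On some test problems it reduces the objective substantially within one simplex gradient.

*Noisy evaluations.* DFO-LS offers sample averaging, regression models and multiple restarts. Restarts perform best in the experiments of [3], and [3, Appendix C] argues that averaging and regression give comparable models under additive noise.

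The convergence theory in [3] is for exact evaluations, so it leaves open how far these devices can be improved when there is noise. We study this question for the noise model used to motivate restarts in [3, Section 3.2], where an evaluation returns
$$\tilde r_i(x)=(1+\sigma\xi_i)\,r_i(x),\qquad i=1,\dots,m, \tag{1.1}$$
with fresh independent $\xi_i\sim N(0,1)$.

Lower bounds for (1.1) face two obstacles. The errors are unbiased and independent, so they can be averaged away and cannot be chosen to mislead the solver. They also vanish where a residual vanishes, so a well-placed or merely lucky evaluation can be arbitrarily informative.

**Complexity contributions.** Let $\kappa$ bound the condition number of the Jacobian, and let $\tau\le1/4$ be the accuracy level.

*Initialization cost.* On square linear systems, no solver can guarantee even a fourfold decrease of the objective in fewer than $(1-o(1))\log\kappa/\log(1/\sigma)$ simplex gradients. This holds as $n\to\infty$, $\sigma\to0$ and $\log\kappa/\log(n/\sigma)\to\infty$. Theorem 4.1 gives a non-asymptotic version for every $\sigma\le1$.

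*Multiple restarts.* In the same limit, a restarted interpolation method without averaging matches the lower bound, including the leading constants of both the $\kappa$ and the $\tau$ terms (Corollary 4.2). For a local class of small-residual problems with $m\ge2n$, it is optimal up to a constant factor whenever $n$, $\kappa$ and $1/\sigma$ exceed an absolute constant (Theorem 4.3).

*Sample averaging.* Fix $n\geq 2$, $\sigma$, $\tau$ and the number $R$ of rounds of evaluations. On square linear systems, averaging at boundedly many points per round costs $\Theta(\kappa^{2/R})$, while spreading the evaluations over many points costs $\kappa^{1/R+o(1)}$, which is optimal (Theorem 5.1). A cost logarithmic in $\kappa$ therefore requires an unbounded number of rounds.

**Proof technique contribution.** The Fisher information of one evaluation has infinite mean under our priors, so the usual Bayesian Cramér-Rao argument [8] gives nothing. We rescale the posterior Fisher information matrix by a product of space dilations, the operators used by Shor [17], and show that the trace of a fractional power of the result is a supermartingale (Lemma 3.2). The rescaling depends only on the evaluation points, so it controls all residuals at once. Its rate does not depend on the dimension.

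**Comparisons to related work.** The closest lower bounds we know concern exact forward matrix-vector products. Dereziński, Epperly and Meyer [6] show that a linear system can require $\lceil n/2\rceil$ of them. Halikias, Hochstenbach and Townsend [9] treat least squares, and Chen et al. [4] obtain bounds in terms of the location of the eigenvalues. No bound in that model can exceed $n$, whereas ours exceed it by an unbounded factor. One step of our proof reduces to that model and uses the standard rotational invariance argument (see, e.g., [2]). The lower bounds for noisy DFO in [10, 16] concern additive noise on a scalar objective. Lower bounds for Gauss-Newton methods with derivative information appear in [18], and accuracy floors under bounded relative errors in [19].

The mechanism behind our upper bound is known in numerical linear algebra. Rump's method [15], analysed in modified form in [14], inverts an extremely ill-conditioned matrix by repeatedly preconditioning it with inaccurate inverses. Our update is essentially the one in shifted Cholesky QR [7]. We adapt it to (1.1) with dimension-free constants, in order to show that the lower bounds are sharp.

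**Paper structure.** Section 2 describes the problem classes and the restarted method. Section 3 proves the supermartingale estimate, and Section 4 derives the lower bounds. Section 5 compares averaging with restarts, and Section 6 concludes. The guarantee for the method is proved in Appendix A.

## 2 General Algorithmic Framework

We minimize $f(x)=\|r(x)\|^2$, where $r:\mathbb R^n\to\mathbb R^m$ and $m\ge n$, from a starting point $x_0$. Norms are Euclidean or spectral, $e_j$ is a coordinate vector and $\mathbf 1$ is the vector of ones. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed, and a subscript $p$ indicates dependence on $p$ only.

### 2.1 Problems and Solvers

**Definition 2.1.** A problem belongs to $\mathcal P(\kappa)$ if there is a point $x^*$, with Jacobian $J=J(x^*)$ and residual $r^*=r(x^*)$, such that:

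1. $J^\top r^*=0$, and the singular values of $J$ lie in $[1,\kappa]$;
2. $\|J(x_0-x^*)\|\le1$ and $\|r^*\|\le1$;
3. the Jacobian is Lipschitz continuous with constant $\sigma/n$ within distance $8\sqrt n$ of $x^*$.

The subclass $\mathcal L(\kappa)$ consists of the square linear problems $r(x)=J(x-x^*)$ with $f(x_0)=1$.

The unit bounds fix the scales of $x$ and $r$. Any zero-residual problem whose Jacobian is Lipschitz continuous and has full rank at the solution lies in some $\mathcal P(\kappa)$ after rescaling, provided $x_0$ is close enough to the solution.

A *solver* knows $n,m,\kappa,\sigma$ and $\tau$, and works in a fixed number $R$ of rounds. At the start of each round it chooses at most $b$ points, as a measurable function of a random seed and the earlier data, and it then receives (1.1) at these points. Finally it returns a point $\hat x$. A fully sequential solver with a budget of $N$ evaluations has $b=1$ and $R=N$. We place no limit on storage, arithmetic or the location of the points.

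Write $f^*=f(x^*)$. A solver *solves* a class if, for every problem in it, with probability at least $3/4$,
$$f(\hat x)-f^*\le\tau\,(f(x_0)-f^*)+C_0\sigma^2f^*, \tag{2.1}$$
where $C_0$ is the constant in Theorem 2.2. This is the accuracy test of [13, 3] on the true objective, with an allowance for noise at nonzero residuals. On $\mathcal L(\kappa)$ it reads $f(\hat x)\le\tau$. We write $N^*(\cdot)$ for the least budget with which a class can be solved.

### 2.2 Restarts with Reshaped Interpolation Sets

A hard restart in DFO-LS rebuilds the interpolation set along random orthogonal directions in a ball. The method below uses an ellipsoid instead, whose shape is computed from the preceding model.

> **Algorithm 1.** Input: $x_0$, $\sigma$, and integers $t_{\max},k_{\max}$. Set $P_0=I$.
>
> 1. For $t=0,\dots,t_{\max}$:
>    - Draw a uniformly random orthogonal matrix $Z_t$, and set $V_t=\sqrt n\,P_tZ_t/\|P_t\|$.
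>    - Using $n+1$ evaluations, form the matrix $Y_t$ with columns $\tilde r(x_0+V_te_j)-\tilde r(x_0)$.
>    - Set $P_{t+1}=V_t\,(Y_t^\top Y_t+\sigma^2\|Y_t\|^2I)^{-1/2}$.
> 2. Set $\hat J=Y_{t_{\max}}V_{t_{\max}}^{-1}$. If $\hat J$ is rank deficient, return $x_0$.
> 3. For $k=0,\dots,k_{\max}-1$, evaluate $\tilde r(x_k)$ and set
> $$x_{k+1}=\arg\min\{\|\tilde r(x_k)+\hat J(x-x_k)\|:\ \|\hat J(x-x_0)\|\le2\}.$$
> 4. Return $x_{k_{\max}}$.

**Theorem 2.2.** There are absolute constants $C_0,C_1$ with the following property. Let $\sigma\le1/(4C_1)$ and $\tau\in(0,1)$, and put $\ell=\log(1/(C_1\sigma))$. Then Algorithm 1 with $t_{\max}=\lceil(\log\kappa)/\ell\rceil$ and $k_{\max}=\lceil\log(1/\tau)/(2\ell)\rceil+4$ solves $\mathcal P(\kappa)$. Hence
$$N^*(\mathcal P(\kappa))\le\frac{(n+1)\log\kappa+\frac12\log(1/\tau)}{\log(1/(C_1\sigma))}+2n+7 .$$

The proof is in Appendix A. On $\mathcal L(\kappa)$, any larger $\sigma\le1$ reduces to this case by averaging a constant number of samples.

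## 3 Locating a Hyperplane from Noisy Residuals

An evaluation of a linear residual is accurate only near the hyperplane on which that residual vanishes. In this section we bound how quickly an observer can approach an unknown hyperplane.

Let $g\sim N(0,I_d)$ be hidden, and let $\sigma\in(0,1]$. In round $t=0,1,\dots$, using only the earlier observations, the observer chooses at most $L$ triples $(y,\beta,\sigma')\in\mathbb R^d\times\mathbb R\times[\sigma,1]$. For each triple it sees
$$z=(1+\sigma'\xi)\,\rho,\qquad \rho=g^\top y+\beta,$$
with a fresh $\xi\sim N(0,1)$. The freedom to choose $\sigma'$ will cover sample averaging. Observations with $y=0$ do not depend on $g$, and we omit them from all sums.

Given $K\ge1$, define
$$T_0=I,\qquad T_{t+1}=D_tT_t,\qquad D_t=I-(1-K^{-1})\Pi_t, \tag{3.1}$$
where $\Pi_t$ is the orthogonal projector onto the span of the vectors $T_ty$ from round $t$. Thus $T_{t+1}$ is known before round $t$ is answered, and $T_{t+1}y=T_ty/K$ for each $y$ in that round. For all $v$,
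$$K^{-1}\|T_tv\|\le\|T_{t+1}v\|\le\|T_tv\|,\qquad \det D_t=K^{-\operatorname{rank}\Pi_t}. \tag{3.2}$$

We first record the effect of one dilation on a fractional trace.

**Lemma 3.1.** Let $0<p<1$, let $X$ be positive definite, and let $D=I-(1-K^{-1})\Pi$ for an orthogonal projector $\Pi$. Then, for every unit vector $a$ in the range of $\Pi$,
$$\operatorname{tr}(DXD)^{p/2}\le\operatorname{tr}X^{p/2}-(1-K^{-p})\,(a^\top X^{-1}a)^{-p/2}.$$

*Proof.* Put $D(\theta)=I-(1-e^{-\theta})aa^\top$ and $X(\theta)=D(\theta)XD(\theta)$. Then $X'(\theta)=-aa^\top X(\theta)-X(\theta)aa^\top$. Jensen's inequality for the convex function $s\mapsto s^{-p/2}$ gives
$$\frac{d}{d\theta}\operatorname{tr}X(\theta)^{p/2}=-p\,a^\top X(\theta)^{p/2}a\le-p\,(a^\top X(\theta)^{-1}a)^{-p/2}=-p\,e^{-p\theta}(a^\top X^{-1}a)^{-p/2}.$$
Integrating over $[0,\log K]$ proves the claim with $D(\log K)$ in place of $D$. The claim for $D$ follows because $DXD$ has the same eigenvalues as $X^{1/2}D^2X^{1/2}$, and $D^2\preceq D(\log K)^2$. ∎

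The next lemma says that the noise level $\sigma|\rho|$ is rarely much smaller than $\|T_{t+1}y\|$. The bound does not depend on the number of rounds.

**Lemma 3.2.** For each $p\in(0,1)$ there is a constant $\Gamma_p>1$ such that, if $K\ge\Gamma_pL^{1/p}/\sigma$, then every observer satisfies
$$\mathbb E\sum_{t\ge0}\ \sum_{\text{round }t}\Lambda\ \le\ d,\qquad\text{where}\quad\Lambda:=\left(\frac{\|T_{t+1}y\|}{\sigma|\rho|}\right)^{p}$$
and the inner sum runs over the observations of round $t$.

*Proof.* Let $\mathcal F_t$ be generated by the observations before round $t$, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it.

*The potential.* The likelihood of one observation is proportional to
$$|\rho|^{-1}\exp\big(-(z/\rho-1)^2/(2\sigma'^2)\big).$$
Almost surely $z\ne0$. The square root of the likelihood, extended by zero at $\rho=0$, is then a smooth bounded function of $\rho$ with bounded derivative. The posterior density $\pi_t$ of $g$ is a Gaussian density times finitely many such likelihoods. It therefore has finite Fisher information, and we may integrate by parts without boundary terms.

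The derivative of the log-likelihood with respect to $\rho$ is
$$\psi=\frac{\xi/\sigma'+\xi^2-1}{\rho}=\frac{\zeta}{z},\qquad\zeta:=(1+\sigma'\xi)(\xi/\sigma'+\xi^2-1).$$
So the score $S_t=\nabla\log\pi_t(g)$ satisfies $S_0=-g$ and $S_{t+1}=S_t+\sum_{\text{round }t}\psi y$. Define
$$X_t=\mathbb E_t[T_tS_tS_t^\top T_t^\top],\qquad\Phi_t=\operatorname{tr}X_t^{p/2},$$
so that $\Phi_0=d$. Integration by parts gives $\mathbb E_t[S_tg^\top]=-I$, so $X_t$ is positive definite.

*Small residuals are unlikely.* For an observation in round $t$, put
$$a=\frac{T_ty}{\|T_ty\|},\qquad\bar\rho=\frac{\rho}{\|T_ty\|},\qquad\gamma=\frac1{a^\top X_t^{-1}a},\qquad h=\gamma\,T_t^\top X_t^{-1}a .$$
As a function of $g$, $\bar\rho$ has derivative $1$ along $h$. Also $\mathbb E_t(h^\top S_t)^2=\gamma$. Let $\phi$ be the projection of $\mathbb R$ onto $[-\epsilon,\epsilon]$. Then
$$\mathbb P_t(|\bar\rho|\le\epsilon)=\mathbb E_t\,\phi'(\bar\rho)=-\mathbb E_t[\phi(\bar\rho)\,h^\top S_t]\le\epsilon\sqrt\gamma .$$
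Hence $\mathbb E_t|\bar\rho|^{-p}\le\gamma^{p/2}/(1-p)$. Let $\gamma_t$ be the largest $\gamma$ in round $t$, or zero if the round is empty. Since $\Lambda=(K\sigma|\bar\rho|)^{-p}$, we obtain
$$\sum_{\text{round }t}\mathbb E_t\Lambda\le\frac{L\,\gamma_t^{p/2}}{(1-p)(K\sigma)^p}. \tag{3.3}$$

*The contribution of one observation.* For a random vector $w$ and a $\sigma$-field $\mathcal G$, let
$$\mathcal N_{\mathcal G}(w)=\operatorname{tr}\big(\mathbb E[ww^\top\mid\mathcal G]\big)^{p/2}.$$
This is the sum of the $p$-th powers of the singular values of the map $v\mapsto v^\top w$, from $\mathbb R^d$ into the $L^2$ space of the conditional law. For $p\le1$, the sum of the $p$-th powers of the singular values is a subadditive function of a finite-rank operator, by Rotfel'd's inequality [1, Section IV.2]. So $\mathcal N_{\mathcal G}$ is subadditive.

Suppose that $z$ and $T_{t+1}y$ are $\mathcal G$-measurable. Using $s^{p/2}\le\sigma^{-p}(1+\sigma^2s)$ for $s\geq 0$, we get
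$$\mathcal N_{\mathcal G}(\psi T_{t+1}y)=\left(\frac{\|T_{t+1}y\|}{|z|}\right)^p\mathbb E[\zeta^2\mid\mathcal G]^{p/2}\le\mathbb E[\Lambda\chi\mid\mathcal G],\qquad\chi:=\frac{1+\sigma^2\zeta^2}{|1+\sigma'\xi|^p}. \tag{3.4}$$
The variable $\xi$ is independent of $g$ and $\mathcal F_t$, and the mean of $\chi$ over $\xi$ is at most a constant $C_p$. Indeed, the density of $1+\sigma'\xi$ on $[-\frac12,\frac12]$ is bounded uniformly in $\sigma'\le1$, and
$$\sigma^2\zeta^2|1+\sigma'\xi|^{-p}\le(1+|\xi|)^2(1+|\xi|+\xi^2)^2.$$

*The drift.* We have $T_{t+1}S_{t+1}=D_tT_tS_t+\sum_{\text{round }t}\psi T_{t+1}y$. Apply subadditivity with $\mathcal G=\mathcal F_{t+1}$ and take $\mathbb E_t$. For the first term use Jensen's inequality, since $X\mapsto\operatorname{tr}X^{p/2}$ is concave. For the other terms use (3.4). Together with Lemma 3.1, this gives
$$\mathbb E_t\Phi_{t+1}\le\operatorname{tr}(D_tX_tD_t)^{p/2}+C_p\sum_{\text{round }t}\mathbb E_t\Lambda\le\Phi_t-(1-K^{-p})\gamma_t^{p/2}+C_p\sum_{\text{round }t}\mathbb E_t\Lambda .$$
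Choose $\Gamma_p$ so that $\Gamma_p^p=2(C_p+1)/(1-p)$. Then $K^{-p}\le\frac12$, and (3.3) yields
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\sum_{\text{round }t}\mathbb E_t\Lambda .$$
Taking expectations and summing over $t$ proves the lemma, since $\Phi_t\ge0$ and $\Phi_0=d$. ∎

## 4 Lower Bounds on the Evaluation Cost

We use two standard facts about a $k\times d$ matrix $G$ with independent $N(0,1)$ entries [5]. First, $\mathbb E\|G\|\le\sqrt k+\sqrt d$. Second, if $k\ge d$, then all its singular values lie within $\sqrt d+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$. Throughout this section $\omega=32\sqrt n$ and $x_0=0$.

### 4.1 Square Linear Systems

The hard problems have small groups of nearly parallel equations. The solution depends on the differences within each group, and the noise hides these differences except very close to the group's hyperplane. The solver must get this close in almost $n$ independent directions.

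**Theorem 4.1.** For each $p\in(0,1)$ there is $c_p>0$ with the following property. Let $n,q\ge2$ be integers, and let $\sigma\in(0,1]$ and $\tau\in(0,\frac14]$. Suppose that a solver with $R$ rounds of at most $b$ evaluations solves $\mathcal L(\kappa)$. Put
$$d=n-\Big\lceil\frac nq\Big\rceil,\qquad K=\frac{\Gamma_p(qb)^{1/p}}{\sigma},\qquad\Theta=\frac{c_p\,\kappa}{n^{2+2/p}},\qquad t_*=\frac{d\,\log\Theta}{\min(b,d)\log K},$$
and assume that $\Theta\ge1$. Then
$$R>t_*\qquad\text{and}\qquad R\ge t_*+\frac{\frac12\log(1/\tau)}{\log K}-2. \tag{4.1}$$
The same holds if the solver may choose a noise level in $[\sigma,1]$ along with each evaluation point.

*Proof.* *Step 1: a random problem.* Split the $n$ residuals into $k=\lceil n/q\rceil$ nonempty groups of size at most $q$. Let the columns of $W\in\mathbb R^{n\times k}$ be the normalized indicator vectors of the groups, and complete $W$ to an orthogonal matrix $[W\ W_\perp]$. Let $G\in\mathbb R^{k\times d}$ be standard Gaussian with rows $g_i^\top$, and let $Q$ be an independent, uniformly random $d\times d$ orthogonal matrix. For $x=(u,v)\in\mathbb R^k\times\mathbb R^d$, define
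$$r(x)=\frac\kappa2\,W\Big(u-\frac{Gv}\omega\Big)+W_\perp(Bv-e_1),\qquad B=2\operatorname{diag}(1,\omega,\dots,\omega)\,Q .$$
Then $f(0)=1$. By Markov's inequality, $\|G\|\le\omega$ with probability at least $15/16$. In that case the map $(u,v)\mapsto(u-Gv/\omega,v)$ has singular values in $[\frac12,2]$. For small $c_p$, the assumption $\Theta\ge1$ gives $\kappa\ge4\omega$, so the problem lies in $\mathcal L(\kappa)$. The returned point $\hat x=(\hat u,\hat v)$ therefore satisfies
$$\mathbb P(f(\hat x)\le\tau)\ge\tfrac34\cdot\tfrac{15}{16}=\tfrac{45}{64}. \tag{4.2}$$
Let $w=Q^\top e_1$. Since $f(x)\ge\|Bv-e_1\|^2$ and $\tau\le\frac14$, the event in (4.2) implies
$$w^\top\hat v\ge\frac14,\qquad\|\hat v-(w^\top\hat v)w\|\le\frac1{4\omega}. \tag{4.3}$$

*Step 2: applying Lemma 3.2.* Number the rounds $0,\dots,R-1$, and append a round $R$ that evaluates $\hat x$. Define $T_t$ by (3.1), taking as the vectors $y$ the $v$-parts of the evaluation points.

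Each residual in group $i$ has the form $-\alpha_i(g_i^\top v+\beta)$, where $\beta$ depends only on $x$ and $Q$, and $\alpha_i\ge\alpha:=\kappa/(2\omega\sqrt n)$. Condition on the seed, on $Q$, on the other rows of $G$, and on all noise variables outside group $i$. The solver is then an observer of $g_i$ with $L=qb$. The matrices $T_t$ are the same for every group, so summing Lemma 3.2 over the groups gives
$$\mathbb E\sum_{t=0}^R\ \sum_{x\text{ in round }t}\ \sum_{j=1}^n\left(\frac{\alpha\|T_{t+1}v\|}{\sigma|r_j(x)|}\right)^p\le kd\le n^2. \tag{4.4}$$
We also note that
$$\omega\Theta/\alpha\le2048\,c_p\,n^{-2/p}. \tag{4.5}$$

*Step 3: the explored subspace.* Let $U_0=\{0\}$. To form $U_{t+1}$, start from $U=U_t$. As long as some $v$ satisfies $\operatorname{dist}(v,U)>\Theta\|T_{t+1}v\|$, adjoin to $U$ the first such $v$ in a fixed dense sequence. The subspace $U_{t+1}$ is known before round $t$ is answered, and
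$$\operatorname{dist}(v,U_t)\le\Theta\|T_tv\|\qquad\text{for all }v\text{ and }t. \tag{4.6}$$
Suppose that $U_t=\mathbb R^d$, and let $V$ have the adjoined vectors $v_1,\dots,v_d$ as its columns. By (3.2) and Hadamard's inequality,
$$|\det V|>\Theta^d\prod_j\|T_tv_j\|\ge\Theta^d\,|\det T_t|\,|\det V|\ge\Theta^dK^{-t\min(b,d)}|\det V| .$$
This forces $t>t_*$. So $U_{t_0}$ is a proper subspace for $t_0=\min(R,\lfloor t_*\rfloor)$, whatever answers the solver receives.

*Step 4: a modified experiment.* In each round $t<t_0$, replace $Bv$ in the residual by $B\bar v$, where $\bar v$ is the orthogonal projection of $v$ onto $U_{t+1}$. By (4.6), each residual changes by at most $2\omega\Theta\|T_{t+1}v\|$.

For $\rho\ne0$ and $\sigma'\in[\sigma,1]$, multiplying $\rho$ by $1+\delta$ changes the law of $(1+\sigma'\xi)\rho$ by at most $C|\delta|/\sigma$ in total variation. This is trivial for $|\delta|>\frac12$. Otherwise it follows from Pinsker's inequality, since the Kullback-Leibler divergence is
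$$\tfrac12\big(\delta^2/\sigma'^2+(1+\delta)^2-1-2\log(1+\delta)\big)\le C\delta^2/\sigma^2.$$
Total variation is at most $1$, so the change is also at most $C(|\delta|/\sigma)^p$.

Run both experiments with the same $G$, $Q$ and seed, and couple the answers optimally for as long as the histories agree. The probability of a disagreement is at most the expected sum of these distances in the original experiment. By (4.4) and (4.5), this is at most
$$C(2\omega\Theta/\alpha)^pn^2\le\tfrac1{16}$$
when $c_p$ is small enough.

In its first $t_0$ rounds, the modified experiment uses $Q$ only through its products with an adaptively chosen orthonormal basis of $U_{t_0}$. Extend this basis to $d-1$ orthonormal vectors. By rotational invariance, each successive product is uniform on the unit sphere orthogonal to the earlier products. The products thus span a uniformly random hyperplane, which contains $QU_{t_0}$. If $\theta$ is a unit normal to it, then
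$$\operatorname{dist}(w,U_{t_0})=\operatorname{dist}(e_1,QU_{t_0})\ge|\theta_1|.$$
A uniform unit vector in $\mathbb R^d$ satisfies $\mathbb P(|\theta_1|<\epsilon)\le\epsilon\sqrt d$. Hence the inequality
$$\operatorname{dist}(w,U_{t_0})\ge2/\omega \tag{4.7}$$
fails with probability at most $1/16$ in the modified experiment, and at most $1/8$ in the original one.

*Step 5: the first bound.* Suppose that $R\le t_*$, so that $t_0=R$. In the modified experiment, condition on the seed, $G$, the data and the restriction of $Q$ to $U_R$. This fixes $\hat v$ and $\operatorname{dist}(w,U_R)$, and $w$ has the same conditional law as its reflection $w'$ in $U_R$.

Condition (4.3) makes the angle between $w$ and $\hat v$ at most $1/\omega$. Under (4.7) we have $\|w-w'\|\ge4/\omega$, so $w$ and $w'$ cannot both satisfy (4.3). In the original experiment, (4.3) therefore has probability at most $\frac12+\frac1{16}+\frac1{16}=\frac{40}{64}$. This contradicts (4.2), so $R>t_*$.

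*Step 6: the second bound.* Now $t_0=\lfloor t_*\rfloor$. By (4.4) and Markov's inequality, with probability at least $15/16$,
$$\alpha\|T_{R+1}\hat v\|\le(16n^2)^{1/p}\,|r_1(\hat x)| .$$
With positive probability this holds together with (4.7) and $f(\hat x)\le\tau$. On that event $|r_1(\hat x)|\le\sqrt\tau$, while (4.3) and (4.7) give $\operatorname{dist}(\hat v,U_{t_0})\ge1/(4\omega)$. From (3.2) and (4.6),
$$\frac{(16n^2)^{1/p}\sqrt\tau}{\alpha}\ge\|T_{R+1}\hat v\|\ge K^{-(R+1-t_0)}\|T_{t_0}\hat v\|\ge\frac{K^{-(R+1-t_0)}}{4\omega\Theta}.$$
For small $c_p$, (4.5) now gives $K^{R+1-t_0}\ge\tau^{-1/2}$. Since $t_0>t_*-1$, the second bound in (4.1) follows. ∎

**Corollary 4.2.** As $n\to\infty$, $\sigma\to0$ and $\log\kappa/\log(n/\sigma)\to\infty$, uniformly in $\tau\in(0,\frac14]$,
$$N^*(\mathcal L(\kappa))=(1+o(1))\,\frac{n\log\kappa+\frac12\log(1/\tau)}{\log(1/\sigma)}.$$

*Proof.* The upper bound is Theorem 2.2. For the lower bound, use Theorem 4.1 with $b=1$, $p=\frac12$ and $q=\lceil\log(1/\sigma)\rceil$. Then $d\sim n$, $\log K\sim\log(1/\sigma)$ and $\log\Theta\sim\log\kappa$. ∎

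### 4.2 Moderate Condition Numbers

Theorem 4.1 requires $\kappa$ to exceed a power of $n$. For overdetermined problems we can remove this restriction. The proof bounds how much the solver learns about each equation, which avoids the coupling in Step 4.

**Theorem 4.3.** There is an absolute constant $C_2$ such that, if $n,\kappa,1/\sigma\ge C_2$, $m\ge2n$ and $\tau\in(0,\frac14]$, then $N^*(\mathcal P(\kappa))$ is within an absolute constant factor of
$$n+\frac{n\log\kappa+\log(1/\tau)}{\log(1/\sigma)}.$$
The lower bound already holds for the linear problems in $\mathcal P(\kappa)$.

*Proof.* The upper bound is Theorem 2.2. For the lower bound, consider a sequential solver with budget $N$ that solves the linear problems in $\mathcal P(\kappa)$. We use Lemma 3.2 with $p=\frac12$, $L=2$ and $K=4\Gamma_{1/2}/\sigma$. Unspecified residuals are identically zero.

*Step 1: a random problem.* Let $d=\lfloor n/17\rfloor$ and $k=n-d$. Let $G$ and $H$ be independent standard Gaussian $k\times d$ matrices with rows $g_i^\top$ and $h_i^\top$. For $x=(u,v)\in\mathbb R^k\times\mathbb R^d$ and $i\le k$, define
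$$r_{i,\pm}(x)=\frac1{\sqrt2}\left[\frac\kappa2\Big(u_i-\frac{g_i^\top v}\omega\Big)\pm\frac{4h_i^\top v-1}{\sqrt k}\right].$$
Then
$$f(x)=\frac{\kappa^2}4\Big\|u-\frac{Gv}\omega\Big\|^2+\frac1k\|4Hv-\mathbf 1\|^2,\qquad f(0)=1.$$
For large $n$, the following hold together with probability at least $7/8$: $\|G\|\le\omega$, the singular values of $H$ lie in $[\frac12\sqrt k,\frac32\sqrt k]$, and $\|H^\top\mathbf 1\|^2\ge kd/2$. On this event the problem lies in $\mathcal P(\kappa)$, and
$$f(0)-f^*\ge\frac{\|H^\top\mathbf 1\|^2}{k\|H\|^2}\ge\frac{2d}{9k}.$$
For small $\sigma$, (2.1) then implies $f(0)-f(\hat x)\ge\frac12(f(0)-f^*)\ge d/(9k)$. Consequently,
$$8\,\mathbf 1^\top H\hat v\ge\frac d9+4k\|\hat v\|^2\ge\frac43\sqrt{kd}\,\|\hat v\| .$$
This happens with probability at least $\frac34\cdot\frac78>\frac12$. With $\theta=\hat v/\|\hat v\|$, or $\theta=0$ if $\hat v=0$, we obtain
$$\mathbb E(\mathbf 1^\top H\theta)^2\ge kd/72. \tag{4.8}$$

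*Step 2: reduction to one pair of residuals.* Let $\mathcal D$ be generated by the seed and all the data, and put $\hat h_i=\mathbb E[h_i\mid\mathcal D]$. The likelihood factorizes over $i$, so the pairs $(g_i,h_i)$ are independent given $\mathcal D$. It follows that $\mathbb E[\hat h_i^\top\hat h_j]=\mathbb E[h_i^\top h_j]=0$ for $i\ne j$. It also follows that the conditional variance of $\mathbf 1^\top H\theta$ is at most $\mathbb E[\|H\theta\|^2\mid\mathcal D]$. Hence
$$\mathbb E(\mathbf 1^\top H\theta)^2\le\mathbb E\Big\|\sum_i\hat h_i\Big\|^2+\mathbb E\|H\|^2\le\sum_i\mathbb E\|\hat h_i\|^2+Ck. \tag{4.9}$$

*Step 3: information about one pair.* Fix $i$ and drop it from the notation. At the evaluation point $(u_t,v_t)$, the two residuals are a fixed multiple of
$$\rho_{t,\pm}=g^\top v_t\mp\lambda h^\top v_t+\beta_{t,\pm},\qquad\lambda=\frac{8\omega}{\kappa\sqrt k}\le\frac{300}\kappa,$$
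where $\beta_{t,\pm}$ is known to the solver. The gradient with respect to $h$ of the log-posterior of $(g,h)$ is $-h+\lambda s$, where $s=\sum_{t,\pm}\mp\psi_{t,\pm}v_t$. Let $F=\mathbb E[ss^\top\mid\mathcal D]$, and let $\nu$ be the number of eigenvalues of $F$ above $\kappa$. The range of $F$ lies in the span of the $v_t$, so $\nu\le N$.

Define $T_t$ from the vectors $v_t$ by (3.1). Lemma 3.2 applies to $g$ after we condition on $h$, the seed, and the other pairs together with their noise. Subadditivity of $\mathcal N_{\mathcal D}$, the inequality $\|T_Nv_t\|\le\|T_{t+1}v_t\|$ and (3.4) give
$$\mathbb E\operatorname{tr}(T_NFT_N^\top)^{1/4}\le\sum_{t,\pm}\mathbb E\,\mathcal N_{\mathcal D}(\psi_{t,\pm}T_{t+1}v_t)\le C\sum_{t,\pm}\mathbb E\Lambda\le Cd .$$
So the expected number of eigenvalues of $T_NFT_N^\top$ above $\kappa^{1/2}$ is at most $Cd\kappa^{-1/8}$. By (3.2), at most $4N\log K/\log\kappa$ singular values of $T_N$ lie below $\kappa^{-1/4}$. The eigenvalues of $F$ are the squared singular values of $T_N^{-1}(T_NFT_N^\top)^{1/2}$. Weyl's inequality for the singular values of a product therefore bounds $\nu$ by the sum of these two counts. Thus
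$$\mathbb E\nu\le Cd\kappa^{-1/8}+N\min\Big\{1,\frac{4\log K}{\log\kappa}\Big\}. \tag{4.10}$$

Let $\Pi$ be the spectral projector of $F$ for the eigenvalues not exceeding $\kappa$. Integration by parts under the posterior gives
$$d-\nu=\mathbb E[(h-\hat h)^\top\Pi(h-\lambda s)\mid\mathcal D].$$
The part without $s$ equals $\mathbb E[\|\Pi(h-\hat h)\|^2\mid\mathcal D]$. For the other part, use the Cauchy-Schwarz inequality with $\mathbb E\|h-\hat h\|^2\le d$ and $\mathbb E\|\Pi s\|^2\le\kappa d$. This gives $d-\mathbb E\nu\le\mathbb E\|h-\hat h\|^2+\lambda\sqrt\kappa\,d$, and so
$$\mathbb E\|\hat h\|^2=d-\mathbb E\|h-\hat h\|^2\le\mathbb E\nu+300\,d\kappa^{-1/2}.$$
Combining this with (4.8), (4.9) and (4.10), we find
$$\frac d{72}\le C+Cd\kappa^{-1/8}+N\min\Big\{1,\frac{4\log K}{\log\kappa}\Big\}.$$
For $C_2$ large enough, it follows that $N\ge cn\max\{1,\log\kappa/\log(1/\sigma)\}$.

*Step 4: the accuracy term.* Take $g\sim N(0,1)$, and let the first $n$ residuals be the entries of $x-\frac12ge_1$. When $|g|\le2$, this problem lies in $\mathcal P(\kappa)$ and has $f^*=0$. So $|g-2\hat x_1|\le2\sqrt\tau$ with probability at least $\frac12$. Apply Lemma 3.2 with $d=1$ and $y=1$, appending an evaluation at $\hat x$. Its last term gives
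$$\frac12\left(\frac{K^{-N-1}}{2\sigma\sqrt\tau}\right)^{1/2}\le1 .$$
For $\sigma\le\frac18$, this implies $N+1\ge\frac12\log(1/\tau)/\log K$. Together with Step 3, this proves the theorem. ∎

## 5 Comparison of Sample Averaging and Multiple Restarts

The mean of $s$ evaluations at one point is an evaluation with noise level $\sigma/\sqrt s$. In the limit of Corollary 4.2, a solver that averages a fixed number $s$ of samples at every point therefore costs at least $s-o(1)$ times the optimum.

Large samples do become necessary when the number of rounds is limited. The next theorem gives the exponent, and shows that averaging is not the best use of such samples.

**Theorem 5.1.** Fix $n\ge2$, $R\ge1$, $\sigma\in(0,1]$ and $\tau\in(0,\frac14]$, and let $\kappa\to\infty$.

(a) The least total budget with which a solver with $R$ rounds can solve $\mathcal L(\kappa)$ is $\kappa^{1/R+o(1)}$.

(b) Fix also $b\ge n+1$. Suppose that in each round the solver chooses at most $b$ points and a sample size for each, and sees only the sample means. Then the least total budget is $\Theta(\kappa^{2/R})$.

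*Proof.* Implied constants may depend on the fixed parameters. Let $N$ be the budget.

*Lower bounds.* The first inequality in (4.1), with $q=2$, gives $K^R>c_p\kappa\, n^{-2-2/p}$. For (a), each round has at most $N$ points, so $K=O(N^{1/p})$. Hence $N=\Omega(\kappa^{p/R})$ for every $p<1$. For (b), the sample means are evaluations with noise levels in $[\sigma/\sqrt N,1]$. Thus $K=O(\sqrt N)$ and $N=\Omega(\kappa^{2/R})$.

*Upper bound in (b).* Average $O(\kappa^{2/R})$ samples per point, so that the noise level is $\bar\sigma\le\epsilon\kappa^{-1/R}$ for a small constant $\epsilon$. Run Algorithm 1 at this noise level with $t_{\max}=R-1$ and $k_{\max}=1$, reusing the last value of $\tilde r(x_0)$ in its step 3. This takes $R$ rounds of $n+1$ points.

By Lemma A.2, with probability at least $7/8$ the relative Jacobian error is $\delta=O(\bar\sigma+\bar\sigma^R\kappa)=O(\epsilon)$. By Markov's inequality, $\|\tilde r(x_0)-r(x_0)\|\le8\bar\sigma$ with probability at least $7/8$. On both events, the pathwise bound (A.2) gives $f(x_1)=O(\epsilon^2)$, which is at most $\tau$ for small $\epsilon$.

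*Upper bound in (a).* We use only the signs of the residuals, in a multistage search of the kind used for change-point estimation [11]. Draw $\bar x\sim N(x_0,I)$. For a suitable constant $\Gamma=\Gamma(n)$, with probability at least $7/8$ we have $\|\bar x-x^*\|\le\Gamma$ and $|r_i(\bar x)|\ge\|J^\top e_i\|/\Gamma$ for all $i$. On this event, put $D=\operatorname{diag}(r(\bar x))$ and $M=D^{-1}J$. Then $|M_{ij}|\le\Gamma$ and $\|D\|\le\kappa\Gamma$. For $\mu\ne0$,
$$\mu-M_{ij}=\mu\,\frac{r_i(\bar x-e_j/\mu)}{r_i(\bar x)},$$
so two residual signs determine whether $M_{ij}<\mu$. An evaluation of a nonzero residual has the correct sign with probability at least $\mathbb P(\xi>-1)>0.8$.

Maintain an interval for each $M_{ij}$, initially $[-\Gamma,\Gamma]$. Let $s=\lceil(\kappa/\epsilon)^{1/R}\rceil$. In each round, test $s$ values of $\mu$ in each interval, spaced by $1/s$ of its length. Give the grid a uniformly random offset, so that almost surely no test value equals $0$ or $M_{ij}$. Decide each sign by a majority of $O(\log\kappa)$ evaluations. By Hoeffding's inequality, all decisions are correct with probability at least $7/8$, and then every interval shrinks by a factor of at least $s$ in every round.

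After $O(\kappa^{1/R}\log\kappa)$ evaluations we have a matrix $\hat M$ with $\|\hat M-M\|\le2n\Gamma\epsilon/\kappa$. So $A:=D\hat M$ satisfies $\|A-J\|\le2n\Gamma^2\epsilon$. For small $\epsilon$, the matrix $A$ is invertible and $\|A^{-1}J\|\le2$. Return
$$\hat x=\bar x-\hat M^{-1}\mathbf 1=\bar x-A^{-1}J(\bar x-x^*).$$
Then $r(\hat x)=(J-A)(\hat x-\bar x)$ has norm at most $4n\Gamma^3\epsilon$, which is at most $\sqrt\tau$ for small $\epsilon$. ∎

**Remark 5.2.** The comparison of averaging and regression in [3, Appendix C] assumes noise of constant variance and an unweighted least-squares fit. Theorem 5.1 shows that, under (1.1), many distinct points can be worth much more than the same number of averaged samples. Some of the points fall close to a zero of a residual, where the noise is small.

## 6 Conclusion

Under multiplicative Gaussian noise, the worst-case cost of making initial progress grows with the condition number. In the limit of Corollary 4.2, each factor $1/\sigma$ in $\kappa$ costs one simplex gradient, and each factor $1/\sigma$ in the final residual norm costs one further evaluation. Restarts that reshape the interpolation set attain both rates. With a bounded number of rounds the cost is polynomial in $\kappa$, and averaging at boundedly many points doubles the optimal exponent.

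These are worst-case results, so they are compatible with the early progress that DFO-LS makes on particular test problems. Our upper bound is local for nonlinear problems, its constants are not optimized, and it does not analyse the DFO-LS software. We leave open the complexity of square systems when $\kappa$ is below a fixed power of $n$, and the optimal cost of reducing $f-f^*$ below the level $\sigma^2f^*$.

## Appendix A. Convergence Guarantees for Algorithm 1

### A.1 Accuracy of the Interpolation Models

We use Latała's inequality [12]: a matrix $X$ with independent mean-zero entries satisfies
$$\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$
Fix a problem in $\mathcal P(\kappa)$. For round $t$ of Algorithm 1, write
$$M=JV_t,\qquad E=Y_t-M,\qquad\Xi_t=\frac{\|E\|}{\sigma\|M\|},\qquad\kappa_t=\operatorname{cond}(M)=\operatorname{cond}(JP_t).$$

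**Lemma A.1.** If $\sigma\le1$, then $\mathbb E[\Xi_t\mid P_t]\le C$.

*Proof.* We condition on $P_t$ throughout. The norm $\|M\|$ does not depend on $Z_t$, and $\|M\|\ge\|V_t\|=\sqrt n$. Definition 2.1 gives $\|x_0-x^*\|\le1$ and $\|r(x_0)\|\le3$. It also gives
$$r(x_0+V_te_j)=r(x_0)+Me_j+\Delta e_j,\qquad\|\Delta e_j\|\le\frac\sigma n\sqrt n\,(1+\sqrt n)\le2\sigma,$$
for a remainder matrix $\Delta$. Therefore
$$E_{ij}=\sigma\xi_{ij}M_{ij}+(1+\sigma\xi_{ij})\Delta_{ij}+\sigma(\xi_{ij}-\xi_{i0})\,r_i(x_0).$$
The last two terms have expected Frobenius norm at most $C\sigma\sqrt n\le C\sigma\|M\|$.

For the first term, every row and column of $M$ has norm at most $\|M\|$. As $Z_t$ varies, each row $m_i$ of $M$ is uniformly distributed on a sphere, so
$$\mathbb E\sum_{i,j}M_{ij}^4=\frac3{n+2}\sum_i\|m_i\|^4\le\frac{3\|M\|^2\|M\|_F^2}{n+2}\le3\|M\|^4 .$$
Latała's inequality for fixed $Z_t$, followed by Jensen's inequality, bounds the expected norm of the first term by $C\sigma\|M\|$. ∎

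**Lemma A.2.** There is an absolute constant $C_3$ such that, if $\sigma\le1/(4C_3)$, then with probability at least $7/8$,
$$\|(\hat J-J)x\|\le\delta\|Jx\|\quad\text{for all }x,\qquad\text{where}\quad\delta=C\sigma\big(1+(C_3\sigma)^{t_{\max}}\kappa\big). \tag{A.1}$$

*Proof.* Since $\|\Delta\|<\|M\|$, some residual evaluated in round $t$ is nonzero, so $Y_t\ne0$ almost surely. Put $\eta=\sigma\|Y_t\|$ and $\Omega=(Y_t^\top Y_t+\eta^2I)^{1/2}$. Then $JP_{t+1}=M\Omega^{-1}$.

Suppose first that $\sigma\Xi_t\le\frac12$. Then $\frac12\sigma\|M\|\le\eta\le2\sigma\|M\|$, and for every $x$,
$$\|Mx\|\le\|Y_tx\|+\|E\|\|x\|\le(1+2\Xi_t)\|\Omega x\|,$$
$$\|\Omega x\|\le\|Mx\|+(\|E\|+\eta)\|x\|\le\big(1+(\Xi_t+2)\sigma\kappa_t\big)\|Mx\| .$$
Hence $\sqrt{\kappa_{t+1}}\le(2+2\Xi_t)(1+\sqrt{\sigma\kappa_t})$.

The case $\sigma\Xi_t>\frac12$ has conditional probability at most $C\sigma$, by Lemma A.1. In that case we still have $\kappa_{t+1}\le\kappa_t\operatorname{cond}(\Omega)\le2\kappa_t/\sigma$. Combining the two cases gives
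$$\mathbb E[\sqrt{\kappa_{t+1}}\mid P_t]\le C+\sqrt{C_3\sigma\kappa_t}$$
for an absolute constant $C_3\geq 1$. Since $\kappa_0\le\kappa$ and $\sqrt{C_3\sigma}\le\frac12$, induction gives $\mathbb E\sqrt{\kappa_t}\le2C+((C_3\sigma)^t\kappa)^{1/2}$.

Finally, for $t=t_{\max}$,
$$\|(\hat J-J)x\|=\|EV_t^{-1}x\|\le\sigma\,\Xi_t\,\kappa_t\,\|Jx\|.$$
Applying Markov's inequality to $\Xi_t$ and to $\sqrt{\kappa_t}$, each with failure probability $1/16$, proves (A.1). ∎

### A.2 Convergence and Complexity

Suppose that (A.1) holds with $\delta\le\frac12$. Then $\frac12\|Jx\|\le\|\hat Jx\|\le\frac32\|Jx\|$ for all $x$. Put
$$\epsilon_k=\|\hat J(x_k-x^*)\|,\qquad\nu_k=r(x_k)-r^*-J(x_k-x^*).$$
We have $\epsilon_0\le\frac32$, so $x^*$ is feasible in step 3 of Algorithm 1, and $\epsilon_k\le4$ for all $k$. It follows that $\|x_k-x^*\|\le\|J(x_k-x^*)\|\le2\epsilon_k\le8$, and so
$$\|\nu_k\|\le\tfrac\sigma2\|J(x_k-x^*)\|^2\le8\sigma\epsilon_k.$$

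Let $\hat\Pi$ be the orthogonal projector onto the range of $\hat J$. The vector $\hat Jx_{k+1}$ is the projection of $\hat Jx_k-\hat\Pi\tilde r(x_k)$ onto a ball in this range that contains $\hat Jx^*$. Since $J^\top r^*=0$, we also have
$$\|\hat\Pi r^*\|=\max_{x\ne0}\frac{r^{*\top}(\hat J-J)x}{\|\hat Jx\|}\le2\delta\|r^*\| .$$
Projections onto convex sets are nonexpansive, so
$$\epsilon_{k+1}\le\big\|\hat\Pi\big(\hat J(x_k-x^*)-\tilde r(x_k)\big)\big\|\le2\delta(\epsilon_k+\|r^*\|)+\|\nu_k\|+\|\tilde r(x_k)-r(x_k)\|. \tag{A.2}$$

*Proof of Theorem 2.2.* Take $C_1\ge C_3$. The choice of $t_{\max}$ gives $(C_3\sigma)^{t_{\max}}\kappa\le1$. With probability at least $7/8$, (A.1) therefore holds with $\delta\le C\sigma$, where $C$ does not depend on $C_1$. For large $C_1$ we have $\delta\le\frac12$. Condition on such a matrix $\hat J$.

Given $x_k$, the last term of (A.2) has mean at most $\sigma\|r(x_k)\|\le\sigma(\|r^*\|+10\epsilon_k)$. For $C_1$ large enough, (A.2) thus gives $\mathbb E\epsilon_{k+1}\le C_1\sigma(\mathbb E\epsilon_k+\|r^*\|)$. Since $C_1\sigma\le\frac14$, at $k=k_{\max}$ we obtain
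$$\mathbb E\epsilon_k\le(C_1\sigma)^k\epsilon_0+2C_1\sigma\|r^*\|\le4^{-4}\sqrt\tau\,\epsilon_0+2C_1\sigma\|r^*\|. \tag{A.3}$$

To pass to the objective, write $h=J(x_k-x^*)$ for any $k$. Then
$$f(x_k)-f^*=\|h\|^2+2(r^*+h)^\top\nu_k+\|\nu_k\|^2 .$$
The last two terms have total size at most $(9\sigma+16\sigma^2)\|h\|^2\le\frac12\|h\|^2$. Hence $f(x_k)-f^*\le8\epsilon_k^2$ and $\epsilon_0^2\le\frac92(f(x_0)-f^*)$.

By Markov's inequality, with conditional probability at least $7/8$, the error $\epsilon_{k_{\max}}$ is at most eight times the bound in (A.3). In that case
$$f(x_{k_{\max}})-f^*\le4608\cdot4^{-8}\,\tau\,(f(x_0)-f^*)+4096\,C_1^2\sigma^2f^*,$$
which implies (2.1) with $C_0=4096\,C_1^2$. The overall probability is at least $(7/8)^2>3/4$. The algorithm uses $(n+1)(t_{\max}+1)+k_{\max}$ evaluations, which gives the stated bound. ∎
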